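# Factor-two bottleneck generalized matching with approximate bounds on block size and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized matching groups the units of a study into homogeneous blocks, each with a prescribed minimum number of units from every treatment class. Mestre and Stier-Moses gave a 2-approximation for minimizing the largest block diameter, and this factor is optimal unless P = NP. Their algorithm does not control block sizes and cannot set outliers aside. We add both features and keep the factor 2.

More formally, consider $n$ units in a metric space, and require every block to span a matroid of rank $r$. Treatment constraints with minimum block size $r$ are a special case. Let opt be the smallest diameter achievable with blocks of size at most $u$ after discarding units of total weight at most $z$, and put $\lambda=\min\{r,\lceil\ln(8n^2)\rceil\}$. In expected polynomial time we find spanning blocks of diameter at most $2\,\mathrm{opt}$ and size $O(\lambda u\log n)$, discarding weight $O(\lambda z)$. In particular, nothing is discarded when $z=0$.

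Without a size bound, a deterministic algorithm discards at most $(1+\ln r)z$. If the only lower bounds ask for one unit from each of some classes, we obtain a 2-approximation that meets all upper bounds and the outlier budget exactly.

## 1 Introduction

Matching makes treatment groups comparable by splitting a sample into blocks of similar units and comparing outcomes within blocks. Sävje, Higgins and Sekhon [18] introduced a version with any number of treatment classes, a lower bound for each class, and a lower bound on the block size. They gave a 4-approximation for the largest block diameter. Mestre and Stier-Moses [16] improved the factor to 2, also for blocks that must span a matroid. This matches the hardness bound of Higgins *et al.* [12].

A small diameter is not enough for a useful analysis. Large lopsided blocks increase the variance of the estimates, which is why practitioners restrict the composition of blocks [11]. Also, a single atypical unit can determine the optimal diameter, and the guarantee then says little about the rest of the sample.

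The first difficulty already arises on simple inputs. Take treated units $t_1,\dots,t_m$ and controls $s_1,\dots,s_m$, and require one of each per block. Let the distance be 1 within each class and between $t_i$ and $s_i$, and 2 otherwise. Pairing $t_i$ with $s_i$ is optimal. Given the optimal diameter, the routine of [16] picks two centers and returns two blocks of size $m$. Neither can be split, since one has a single control and the other a single treated unit.

Our main contribution, Theorem 1, strengthens the theorem of [16]. It keeps the factor 2, satisfies every lower bound, and assigns every unit. In addition, its largest block is within a factor $O(\log^2 n)$ of the largest block of any optimal partition. For fixed minimum block size the factor is $O(\log n)$. The theorem also allows an outlier budget. The table lists our results, with $r$, $u$, $z$ and $\lambda$ as in the abstract.

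| | Lower bounds | Diameter | Block size | Discarded weight |
|---|---|---|---|---|
| [16] | any matroid | $2\,\mathrm{opt}$ | unrestricted | only $z=0$ |
| Theorem 1 (randomized) | any matroid | $2\,\mathrm{opt}$ | $O(\lambda u\log n)$ | $16\lambda z$ |
| Theorem 2 | any matroid | $2\,\mathrm{opt}$ | unrestricted | $(1+\ln r)z$ |
| Theorem 3 | one unit per required class | $2\,\mathrm{opt}$ | $u$, and caps per class | $z$ |

Theorems 1 and 2 are bicriteria results: they may exceed the size bound or the budget by the stated factors. Theorem 3 exceeds neither, and it covers traditional full matching with any number of treatments. For that problem it also improves the factor 4 of [18, Theorem 11] to 2 when only distances between different classes are counted.

### 1.1 Related work

Size bounds and outliers have mostly been studied for the radius objective. Khuller and Sussmann [14] give a 6-approximation for $k$-center with uniform capacities. For a lower bound on cluster size together with outliers, Aggarwal *et al.* [1] obtain a factor 4, and Ahmadian and Swamy [2] obtain 5 in the supplier version. Ding *et al.* [7] treat uniform two-sided size bounds with outliers, and obtain a factor 5 when centers can be reused and their number is unrestricted. Rösner and Schmidt [17] give a 4-approximation for $k$-center with a lower bound for each color. These algorithms meet their constraints exactly, so they are incomparable with Theorems 1 and 2. We know of no earlier factor-2 guarantee for generalized matching under general lower bounds that controls block sizes or allows an outlier budget.

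We borrow several ideas.

- Guessing the diameter, choosing centers, and supplying them by a flow or matroid computation is the scheme of [16], which builds on [1, 13].
- Our choice of centers resembles the farthest-first rule of Gonzalez [9] and the LP-guided ordering of Chakrabarty, Goyal and Krishnaswamy [4].
- Rounding inside the ellipsoid method goes back to Carr *et al.* [3]. Chakrabarty and Negahbani [5] applied it to center problems with outliers.
- Our cuts are instances of Wolsey's submodular covering inequalities [20], and the greedy analysis in Section 4 is his.
- Property (a) of Lemma 3 is a weighted form of the spread condition in [8].
- Section 5 uses the exchange argument behind König's theorem and a linking argument in the manner of Mendelsohn and Dulmage [15]. Replacing a deficient set of centers by a smaller one also appears in [17].

## 2 Formal problem definition and notation

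We are given a metric space $(V,d)$ with $n\ge2$ units, and positive rational weights $w(v)$. The *treatment constraints* consist of a partition $T_1,\dots,T_k$ of $V$ and nonnegative integers $b_j\le|T_j|$ and $b_0$, with $\max\{1,\sum_{j=1}^k b_j\}\le b_0\le n$. A block $M\subseteq V$ is *feasible* if $|M|\ge b_0$ and $|M\cap T_j|\ge b_j$ for all $j\in[k]$.

The feasible blocks are the spanning sets of a matroid of rank $b_0$ [16, Lemma 1]. In Sections 3 and 4 we therefore allow any matroid on $V$ of rank $r\ge1$, given by an independence oracle, and call a block feasible if it is spanning.

A *solution* is a family of disjoint feasible blocks. Its *cost* is the largest diameter of a block, and its *loss* is the weight of the units that lie in no block. Given an integer $u$ with $r\le u\le n$ and a rational $z\ge0$, let $\mathrm{opt}(u,z)$ be the least cost of a solution with loss at most $z$ and blocks of size at most $u$. We assume that such a solution exists. The problem of [16] is the case $u=n$, $z=0$.

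For a threshold $g$, write $N(c)=\{v:d(v,c)\le g\}$ and $N(S)=\bigcup_{c\in S}N(c)$. Every subset of $N(c)$ has diameter at most $2g$. We use standard facts about flows, matroids and submodular minimization from [19].

## 3 Generalized matching with bounded blocks

**Theorem 1.** *Let $\lambda=\min\{r,\lceil\ln(8n^2)\rceil\}$. There is an algorithm, running in expected polynomial time, that always returns a solution with cost at most $2\,\mathrm{opt}(u,z)$, loss at most $16\lambda z$, and blocks of size at most $r+\lceil8\lambda u\ln(16n)\rceil$.*

As in [16], it is enough to give a routine parametrized by $g$. The routine either returns a solution of cost at most $2g$ with the stated size and loss, or reports failure. It may fail only if $g<\mathrm{opt}(u,z)$. We try all pairwise distances, including 0, in increasing order and keep the first success.

Centers that are more than $g$ apart lie in different optimal blocks, so they can always be supplied when there are no outliers. But there may be too few such centers to keep the blocks small. We therefore open nearby centers as well, and use a linear program to estimate the risk that each one is an outlier or shares an optimal block with an earlier center. Centers are then closed at random according to their risk, and their units fall back on safer centers.

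### 3.1 Description of the parametrized routine

**Deficiency.** For $S\subseteq V$, let $\nu(S)$ be the maximum of $\sum_{c\in S}|I_c|$ over pairwise disjoint independent sets $I_c\subseteq N(c)$. The value and the sets can be found in polynomial time by matroid union. Define
$$\delta(S)=r|S|-\nu(S),\qquad \Delta_S(c)=\delta(S)-\delta(S\setminus\{c\}).$$
Thus $\delta(S)=0$ means that the centers in $S$ can be given disjoint bases. Note that $\Delta_S(c)\in\{0,\dots,r\}$, and that it is 0 for $c\notin S$.

**The relaxation.** We use variables $o_v,x_{vc}\in[0,1]$ for $v,c\in V$. They indicate that $v$ is discarded and that $v$ shares a block with $c$. The basic constraints are
$$x_{vv}=1,\qquad x_{vc}=0\ \text{ if }d(v,c)>g,\qquad \sum_v x_{vc}\le u,\qquad \sum_v w(v)o_v\le z. \tag{1}$$
For a sequence $c_1,\dots,c_m$ of distinct units, define the *risk* of $c_i$ as
$$\beta(c_i)=o_{c_i}+\sum_{s<i}x_{c_ic_s}.$$
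For every such sequence and every $S\subseteq\{c_1,\dots,c_m\}$, we impose
$$\sum_{c\in S}\Delta_S(c)\,\beta(c)\ge\delta(S). \tag{2}$$
Let $P$ be the resulting polytope. We run the ellipsoid method on $P$ and report failure if it is empty. If a query point violates (1) or the bounds on the variables, we return the violated constraint. Otherwise we carry out the following three steps.

**Finding centers.** Set $h_0(v)=o_v$. For $i=1,2,\dots$, as long as $\min_v h_{i-1}(v)<1$, choose $c_i$ to minimize $h_{i-1}$ and set
$$h_i(v)=h_{i-1}(v)+x_{vc_i}.$$
No unit is chosen twice, because $x_{vv}=1$. Let $C=\{c_1,\dots,c_m\}$ be the result. For all $v$ and $i$ we have
$$\beta(c_i)=h_{i-1}(c_i)\le h_{i-1}(v),\qquad \beta(c_i)<1,\qquad h_m(v)\ge1. \tag{3}$$

**Closing centers.** Apply the randomized procedure of Lemma 3 below. If it reports a violated inequality (2), we pass that inequality to the ellipsoid method. Otherwise we close the set $X\subseteq C$ that it returns and put $K=C\setminus X$.

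**Assigning the units.** Let $U=\lceil8\lambda u\ln(16n)\rceil$. By minimum cost flow, assign units to centers of $K$ within distance $g$, at most $U$ to each center, so as to minimize the unassigned weight. If $\delta(K)>0$ or the unassigned weight exceeds $16\lambda z$, go back to the closing step.

Otherwise take disjoint bases $I_c\subseteq N(c)$ for $c\in K$. The block of $c$ consists of $I_c$ and the units assigned to $c$ that lie in none of these bases. We stop and return these blocks. They are disjoint and feasible, have diameter at most $2g$ and size at most $r+U$, and contain all assigned units.

### 3.2 Correctness of the parametrized routine

We show first that failure is reported only when it should be, and then that the last two steps are rarely repeated.

**Lemma 1.** *The function $\nu$ is submodular. Hence $\Delta_{S'}(c)\le\Delta_S(c)$ whenever $S'\subseteq S$.*

*Proof.* By the matroid union theorem, $\nu(S)=\min_{A\subseteq V}F(S,A)$, where
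$$F(S,A)=|V\setminus A|+\sum_{c\in S}\operatorname{rank}(A\cap N(c)).$$
We claim that
$$F(S,A)+F(S',A')\ge F(S\cup S',A\cap A')+F(S\cap S',A\cup A').$$
The cardinality terms on the two sides have equal sums. For $c\in S\cap S'$ use submodularity of the rank, and for $c$ in just one of $S,S'$ use its monotonicity. Choosing $A$ and $A'$ to be minimizers proves the lemma. ∎

**Lemma 2.** *If $g\ge\mathrm{opt}(u,z)$, then $P$ is nonempty.*

*Proof.* Fix an optimal solution. Let $o$ be the indicator of its discarded units. Let $x_{vc}=1$ if $v=c$ or if the two units share a block, and $x_{vc}=0$ otherwise. Then (1) holds, and all risks are nonnegative integers.

Given a sequence and a set $S$, let $B=\{c\in S:\beta(c)\ge1\}$. The units of $S\setminus B$ are not discarded and lie in different optimal blocks. The block containing such a unit $c$ is a subset of $N(c)$ and contains a base, so $\delta(S\setminus B)=0$. Removing the elements of $B$ one at a time and applying Lemma 1 gives
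$$\delta(S)\le\sum_{c\in B}\Delta_S(c)\le\sum_{c\in S}\Delta_S(c)\beta(c).\qquad∎$$

For the rest of this subsection, fix a query point in the unit cube that satisfies (1), and the centers $C$ computed from it.

**Lemma 3.** *There is a procedure, running in expected polynomial time, that returns a random set $X\subseteq C$, may also report a violated inequality (2), and has the following properties.*

*(a) For every $W\subseteq C$, we have $\Pr[W\subseteq X]\le\prod_{c\in W}\lambda\beta(c)$.*

*(b) With probability at least $7/8$, it reports a violated inequality or $\delta(C\setminus X)=0$.*

*Proof.* There is one procedure for each possible value of $\lambda$.

*Case $\lambda=\lceil\ln(8n^2)\rceil$.* Start with $S=C$ and perform $\lambda n$ steps. In each step, first test (2) for $S$. If it is violated, report it and stop. Otherwise draw at most one center, choosing $c$ with probability $\beta(c)/n$ independently of earlier draws, and remove it from $S$ if it is present. These probabilities sum to at most 1 by (3). On stopping, return $X=C\setminus S$.

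For $W\subseteq X$ to hold, the elements of $W$ must be drawn in distinct steps. A union bound over the at most $(\lambda n)^{|W|}$ choices of steps gives (a).

Let $D_t$ be the value of $\delta(S)$ after $t$ steps, or 0 if a violation has been reported by then. When (2) holds for $S$, the expected decrease of $\delta(S)$ in one step is
$$\sum_{c\in S}\Delta_S(c)\beta(c)/n\ge\delta(S)/n.$$
Since $D_0\le n^2$, we get $\mathbb E D_{\lambda n}\le n^2e^{-\lambda}\le1/8$. As $D_{\lambda n}$ is a nonnegative integer, (b) follows.

*Case $\lambda=r$.* Minimize the submodular function $r\sum_{c\in S}\beta(c)-\delta(S)$ over $S\subseteq C$. If its value at some $S$ is negative, then $S$ violates (2), because $\Delta_S(c)\le r$. We report this and return $X=\emptyset$. Otherwise
$$r\sum_{c\in S}(1-\beta(c))\le\nu(S)\qquad\text{for all }S\subseteq C. \tag{4}$$

Give each center $r$ *slots*. For a set $Y$ of slots, let $f(Y)=\nu(S)$, where $S$ is the set of centers with a slot in $Y$. The function $f$ is integral, monotone and submodular, with $f(\emptyset)=0$. By a theorem of Edmonds [19, Chapter 44], the sets $Y$ such that $|Y'|\le f(Y')$ for all $Y'\subseteq Y$ form a matroid, whose rank function is
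$$\min_{Y'\subseteq Y}\big(f(Y')+|Y\setminus Y'|\big).$$
Independence can be tested by submodular minimization.

Let $y$ take the value $1-\beta(c)\in(0,1]$ on each slot of $c$. By (4), $y(Y')\le f(Y')$ for all $Y'$. The rank formula then shows that $y$ lies in the independence polytope of this matroid.

Chekuri, Vondrák and Zenklusen [6] show that, given a point $y$ in the independence polytope of a matroid, one can efficiently sample an independent set $Y$ such that
$$\Pr[A\cap Y=\emptyset]\le\prod_{e\in A}(1-y_e)\qquad\text{for every set }A.$$
Sample such a $Y$, and let $X$ be the set of centers with a slot outside $Y$. A union bound over the $r^{|W|}$ ways to choose one slot from each center of $W$ gives (a). All slots of $C\setminus X$ lie in $Y$, so $r|C\setminus X|\le\nu(C\setminus X)$. This gives (b). ∎

The next lemma is the core of the proof. A center may have a very large number of potential units, but (3) ensures that they fall back on it only when correspondingly unlikely closures occur.

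**Lemma 4.** *Let $X$ be any random set with property (a). With probability at least $5/8$, the assignment step for $K=C\setminus X$ leaves weight at most $16\lambda z$ unassigned.*

*Proof.* By the integrality of flows, it suffices to exhibit a fractional assignment with this unassigned weight and with load at most $U$ on each center.

*Fallback lists.* Let $\bot$ be a symbol for being discarded. For each unit $v$, define the intervals
$$I(v,\bot)=[0,o_v),\qquad I(v,c_i)=[h_{i-1}(v),h_i(v)).$$
They are disjoint, and they cover $[0,1)$ by (3). The length of $I(v,c)$ is $x_{vc}$. If $t\in I(v,c)$ for a center $c$, then $d(v,c)\le g$ by (1), and $\beta(c)\le t$ by (3).

Let $\Omega=V\times[1/2,1)$, with the measure $\mu$ that is uniform and has total mass 1 on each set $\{v\}\times[1/2,1)$. For $\omega=(v,\tau)$ and $j\ge0$, let $a_j(\omega)\in C\cup\{\bot\}$ be determined by
$$2^{-j}\tau\in I(v,a_j(\omega)).$$
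We call $a_0(\omega),a_1(\omega),\dots$ the *list* of $\omega$. In a list, $\bot$ can only be followed by $\bot$. Moreover,
$$\beta(a_j(\omega))\le2^{-j}\qquad\text{whenever }a_j(\omega)\ne\bot. \tag{5}$$

For fixed $v$ and $a\in C\cup\{\bot\}$, the set of points $(v,\tau)$ with $a_j(v,\tau)=a$ has measure $2^{j+1}\,|I(v,a)\cap[2^{-j-1},2^{-j})|$. Therefore
$$\sum_{j\ge0}2^{-j}\mu\{(v,\tau):a_j(v,\tau)=a\}\le2\,|I(v,a)|. \tag{6}$$
Summing over $v$ and using (1), we obtain for every center $c$
$$\sum_{j\ge0}2^{-j}\mu\{\omega\in\Omega:a_j(\omega)=c\}\le2u. \tag{7}$$

Send each $\omega$ to the first entry of its list that is not in $X$. Such an entry exists with probability 1. Indeed, the list eventually stays in the interval that contains 0. That interval belongs either to $\bot$ or to a center of risk 0, and by (a) such a center is not in $X$. This defines a fractional assignment of units to centers of $K$ within distance $g$.

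*Unassigned weight.* Suppose $\bot$ first occurs at position $j$ in the list of $\omega$. If $j\ge1$, then $\omega$ is sent to $\bot$ only if $a_{j-1}(\omega)\in X$. By (a) and (5), this has probability at most $2\lambda2^{-j}$. The same bound holds trivially for $j=0$.

By (6), the expected unassigned fraction of $v$ is at most $4\lambda o_v$. So the expected unassigned weight is at most $4\lambda z$, and it exceeds $16\lambda z$ with probability at most $1/4$. When $z=0$, it is 0 with probability 1.

*Loads.* Fix $c\in C$. Let $L$ be the measure of the points sent to $c$, and let $\Omega_c$ be the set of points whose list contains $c$. For every integer $q\ge1$,
$$\mathbb E L^q=\int_{\Omega_c^{\,q}}\Pr[\omega_1,\dots,\omega_q\text{ are all sent to }c]\;d\mu^q .$$

Given $\omega_1,\dots,\omega_q\in\Omega_c$, we build sets of centers, without reference to $X$, starting from $W_0=\{c\}$. For $t=1,\dots,q$, let $j_t$ be the least $j$ with $a_j(\omega_t)\in W_{t-1}$. It exists because $c$ occurs in the list. If $j_t=0$, put $W_t=W_{t-1}$. Otherwise put
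$$W_t=W_{t-1}\cup\{a_{j_t-1}(\omega_t)\}.$$

In the second case, the added element is a center outside $W_{t-1}$, and its risk is at most $2\cdot2^{-j_t}$ by (5). It precedes the first occurrence of $c$ in the list of $\omega_t$, so it belongs to $X$ whenever $\omega_t$ is sent to $c$. Apply (a) to $W_q\setminus\{c\}$, and insert a factor $2\lambda\ge1$ for each $t$ with $j_t=0$. This gives
$$\Pr[\omega_1,\dots,\omega_q\text{ are all sent to }c]\le\prod_{t=1}^q2\lambda\,2^{-j_t}.$$

The set $W_{t-1}$ depends only on $\omega_1,\dots,\omega_{t-1}$ and has at most $t$ elements. With those points fixed, (7) gives
$$\int_{\Omega_c}2^{-j_t}\,d\mu(\omega_t)\le\sum_{c'\in W_{t-1}}\sum_{j\ge0}2^{-j}\mu\{\omega:a_j(\omega)=c'\}\le2ut.$$
Integrating in the order $\omega_q,\dots,\omega_1$ yields $\mathbb E L^q\le q!\,(4\lambda u)^q$. Hence
$$\mathbb E\exp\!\Big(\frac{L}{8\lambda u}\Big)\le\sum_{q\ge0}2^{-q}=2,$$
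and Markov's inequality gives $\Pr[L>U]\le1/(8n)$.

So some center is overloaded with probability at most $1/8$. Adding the probability $1/4$ from the bound on the unassigned weight proves the lemma. ∎

### 3.3 Time complexity

By Lemmas 3 and 4, each attempt at the last two steps yields a violated inequality or a solution with probability at least $1/2$. This holds whether or not the query point is in $P$. Each query therefore takes at most two attempts in expectation.

All inequalities defining $P$ have polynomial encoding length. For such a polytope, the ellipsoid method finds a point or certifies emptiness in polynomial time with polynomially many separation queries, even if the polytope is not full-dimensional [10, Chapter 6]. If it finds a point of $P$, we process that point as a query. No inequality is violated there, so we obtain a solution.

By Lemma 2, emptiness implies $g<\mathrm{opt}(u,z)$. There are $O(n^2)$ values of $g$, and Theorem 1 follows. ∎

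## 4 Outliers without a size bound

If block sizes are unrestricted, the loss can be made logarithmic in the rank and independent of $n$. Let $H_r=1+\frac12+\dots+\frac1r\le1+\ln r$.

**Theorem 2.** *There is a deterministic polynomial time algorithm that returns a solution with cost at most $2\,\mathrm{opt}(n,z)$ and loss at most $H_rz$.*

### 4.1 Parametrized routine

Take $u=n$ and add to $P$ the constraints $x_{vc}=1$ for $d(v,c)\le g$. Lemma 2 still holds, since raising entries of $x$ preserves (2). We run the ellipsoid method and find the centers as before. For $c\in C$, let $V_c$ be the set of units whose earliest center within distance $g$ is $c$.

**Modified closing step.** Start with $S_0=C$. At step $t\ge1$, stop if $\delta(S_{t-1})=0$. Otherwise test (2) for $S_{t-1}$, and return it to the ellipsoid method if it is violated. If it holds, some center has $\Delta_{S_{t-1}}(c)>0$. Among these centers, remove one minimizing $w(V_c)/\Delta_{S_{t-1}}(c)$ to obtain $S_t$. Denote the minimum ratio by $p_t$.

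If no violation is found, we reach a set $K$ with $\delta(K)=0$. Assign $V_c$ to $c$ for each $c\in K$, and form the blocks as in Section 3.1.

### 4.2 Correctness

Only the loss remains to be bounded. Here $h_i(v)$ equals $o_v$ plus the number of centers among $c_1,\dots,c_i$ within distance $g$ of $v$. Thus (3) has three consequences:

- $\beta(c)=o_c$ for every center $c$;
- $o_c\le o_v$ for every $v\in V_c$;
- $o_v=1$ for every $v\notin N(C)$.

It follows that
$$w(V\setminus N(C))+\sum_{c\in C}o_c\,w(V_c)\le z. \tag{8}$$

Put $p_0=0$. By Lemma 1, the sequence $p_t$ is nondecreasing. Summation by parts, followed by the inequalities (2) that were tested, gives
$$\begin{aligned}
\sum_{c\in C\setminus K}w(V_c)&=\sum_tp_t\big(\delta(S_{t-1})-\delta(S_t)\big)=\sum_t(p_t-p_{t-1})\,\delta(S_{t-1})\\
&\le\sum_{c\in C}o_c\sum_t(p_t-p_{t-1})\,\Delta_{S_{t-1}}(c).
\end{aligned}$$

Fix $c$ and $i\in[r]$. The steps with $\Delta_{S_{t-1}}(c)\ge i$ form an initial segment. If it is nonempty, the differences $p_t-p_{t-1}$ over it sum to its last ratio, which is at most $w(V_c)/i$ by the greedy choice. Summing over $i$ bounds the inner sum by $H_r\,w(V_c)$.

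Together with (8), this shows that the loss is at most $H_rz$. The running time is polynomial as in Section 3.3, which proves Theorem 2. ∎

## 5 Exact bounds for one unit per class

We return to treatment constraints and assume that $b_j\in\{0,1\}$ for $j\in[k]$ and $b_0=\sum_{j=1}^kb_j$. Let $R=\{j\in[k]:b_j=1\}$ be the set of *required* classes.

The input now also has integer caps $u_j\ge b_j$ for $j=0,\dots,k$, and a number $\ell\ge0$. A solution is *admissible* if it has at least $\ell$ blocks, its loss is at most $z$, and each block satisfies $|M|\le u_0$ and $|M\cap T_j|\le u_j$ for all $j\in[k]$.

The *cross cost* of a solution is the largest distance between two units of different classes in a common block, or 0 if there is no such pair. It is at most the cost. We assume that an admissible solution exists, and write $\mathrm{opt}^\times$ for the least cross cost of one.

**Theorem 3.** *Suppose $b_j\in\{0,1\}$ for $j\in[k]$ and $b_0=\sum_{j=1}^kb_j$. There is a deterministic polynomial time algorithm that returns an admissible solution of cost at most $2\,\mathrm{opt}^\times$. In particular, it is a 2-approximation for both the cost and the cross cost.*

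### 5.1 Parametrized routine

Call a set a *tuple* if it consists of exactly one unit from each required class and has diameter at most $g$. We compute centers that meet every tuple, without enumerating the tuples.

**Finding centers.** Start with $C$ equal to one of the required classes. While there are $j\in R$ and $S\subseteq C$ with $|N(S)\cap T_j|<|S|$, replace $C$ by
$$(C\setminus S)\cup(N(S)\cap T_j).$$
Such a pair $(j,S)$, if one exists, is found by bipartite matching. Each replacement decreases $|C|$, so there are at most $n$ of them. At the end, Hall's theorem gives an injection $f_j:C\to T_j$ with $f_j(c)\in N(c)$ for every $j\in R$.

**Assigning the units.** Build a network with the following arcs:

- from the source to each unit $v$, with capacity 1 and cost $-w(v)$;
- from each $v\in T_j\cap N(c)$ to a node $(c,j)$, for $c\in C$ and $j\in[k]$;
- from $(c,j)$ to a node for $c$, with lower bound $b_j$ and capacity $u_j$;
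- from the node for $c$ to the sink, with capacity $u_0$.

The maps $f_j$ give a feasible flow. An integral flow of minimum cost defines $|C|$ feasible blocks that obey the caps, have diameter at most $2g$, and minimize the loss among such assignments to $C$. We return them unless the loss exceeds $z$ or $|C|<\ell$, in which case we report failure.

### 5.2 Correctness

We must show that the routine succeeds when $g\ge\mathrm{opt}^\times$.

The initial set $C$ meets every tuple. A tuple that meets $S$ has its unit of class $j$ in $N(S)$, so each replacement preserves this property.

Fix an admissible solution of cross cost at most $g$, and let $O$ be one of its blocks. There is a class $j\in R$ with $O\cap T_j\subseteq C$. Otherwise we could pick a unit of $O\setminus C$ from each required class and obtain a tuple that misses $C$. Since the blocks are disjoint, it follows that $|C|\ge\ell$.

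For each block $O$, fix such a class $j$ and a center $c_O\in O\cap T_j$. Assign $O\setminus T_j$ to $c_O$, and assign each unit of $O\cap T_j$ to itself. All assignment distances are at most $g$, and the unassigned weight is at most $z$. Each $c_O$ receives a feasible subset of $O$. Every other center receives at most one unit, which belongs to a required class.

Now repair the lower bounds. While some center $c$ has no unit of some class $j\in R$, assign $f_j(c)$ to $c$, taking it from its current center if it has one. Since $f_j$ is injective, each move increases the number of pairs $(c,j)$ for which $f_j(c)$ is assigned to $c$. The process therefore ends, with all lower bounds satisfied. No assigned unit becomes unassigned.

A move can raise a class count only from 0 to 1, and only in a required class. So no count at a center $c_O$ exceeds its initial value, and every other center ends with exactly $b_j$ units of class $j$. All caps hold, and the network has a flow with loss at most $z$. Trying all values of $g$ in increasing order proves Theorem 3. ∎

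The factor 2 for the cost is optimal even in this case. Given a graph, let $T_2$ be its vertex set, let $T_1$ be three new units, and take $(b_0,b_1,b_2)=(1,1,0)$, $z=0$, $\ell=0$ and all caps equal to $n$. Put adjacent vertices at distance 2 and all other pairs of distinct units at distance 1. The optimal cost is 1 if the graph is 3-colorable, and 2 otherwise.

## 6 Conclusion

The optimal factor for minimum bottleneck generalized matching is compatible with control over block sizes and outliers. For arbitrary matroid constraints, the size bound and the outlier budget are exceeded by at most polylogarithmic factors. With one unit per required class, they are met exactly.

We do not know whether the violations in Theorems 1 and 2 are necessary. The method of Section 5 does not extend directly. With $b_1=2$ and five mutually close units in a single class, meeting every feasible pair takes four centers, while only two can be supplied. It would be interesting to remove the dependence on $n$ from Theorem 1, and to achieve its guarantee without the ellipsoid method.
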